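\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Holdout Error and Optimal Data Splitting\\ for an Arbitrary Population Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lamrani, Bongiorno and Potters evaluated the Frobenius error of the holdout covariance estimator for an inverse Wishart population in the high-dimensional limit, and found an optimal train-test ratio of order $\sqrt n$ in dimension $n$. We obtain an exact finite-sample formula for Gaussian data with any positive definite population matrix $\Sigma$, whenever the train set has more than $n$ points. The error is a rational function of the sample sizes, $\Tr\Sigma$ and $\Tr\Sigma^2$, corrected by an explicit integral over matrices with a double eigenvalue. We prove that this integral decreases with the train size, once that size is at least $n+8$. This yields upper bounds on the optimal ratio and on the excess error over the oracle, with best possible constants. Finally, let the ratio of dimension to sample size stay below a constant less than one. Unless $\Sigma$ is close to a multiple of the identity, the optimal ratio then has order $\sqrt r$, where $r=(\Tr\Sigma)^2/\Tr\Sigma^2$ is the effective rank. No prior, limiting spectrum or bound on the condition number is assumed.
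\end{abstract}

\section{Introduction}

When the dimension $n$ is comparable to the number of observations $t$, the sample covariance is a poor estimator of the population matrix $\Sigma$. A standard remedy keeps the sample eigenvectors and replaces the eigenvalues. The best replacement depends on $\Sigma$ and is called the oracle. Ledoit and P\'ech\'e \cite{LP} described its high-dimensional limit, which underlies nonlinear shrinkage \cite{LW}.

Cross-validation estimates the oracle eigenvalues directly \cite{ADZ,Lam}. In its simplest form, the holdout, eigenvectors are computed on a train set and the variances along them are measured on a test set. A larger test set gives better variances but worse eigenvectors, so one has to choose the ratio $k=t/t_{\mathrm{out}}$, where $t_{\mathrm{out}}$ is the test size. Lam \cite{Lam} proved that a wide range of splits is asymptotically efficient. That result does not say which of them is best.

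Lamrani, Bongiorno and Potters \cite{LBP} addressed this question for Gaussian data. They expressed the holdout error through the second moment of the oracle eigenvalues. For a white inverse Wishart population with parameter $p$ and $q=n/t$, they replaced this moment by its high-dimensional limit and obtained
\begin{equation}\label{eq:LBP}
\kopt\sim \frac{p\,\sqrt n}{\sqrt{2(p+q)(p+p^2+q)}} .
\end{equation}
Other populations were left to numerical approximation, and the authors asked whether the power law extends to them. Lamrani, Collins and Bouchaud \cite{LCB} treated rotationally invariant noise, using linear and quadratic approximations of the oracle for the same prior. For deterministic populations, Lin and Pan \cite{LinPan} gave convergence rates for the oracle eigenvalues, and Nykyforchyn \cite{Nyk} refined the bulk overlap estimates for complex data. These results are asymptotic and require a bounded population with a regular spectrum. Under spectral bounds, Li, Li and Wang \cite{LLW} described the fluctuations of the loss of a fixed shrinkage function.

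Here we work at finite $n$ and $t$, with an arbitrary $\Sigma$. Theorem~\ref{thm:exact} evaluates the moment that was approximated in \cite{LBP}. It shows that the expected squared Frobenius error of the oracle based on $s>n$ observations is exactly
\[
\frac{(\Tr\Sigma)^2-\Tr\Sigma^2}{s-2}-g_s ,
\]
where $g_s$ is an explicit positive integral. Theorem~\ref{thm:mono} shows that $g_s$ is nonincreasing for $s\ge n+8$. It follows that $\kopt$ is at most about $1+\sqrt{(n-1)/2}$ for every population, and this constant cannot be improved. Theorem~\ref{thm:law} answers the question of \cite{LBP} on other populations: the square-root law is general, provided that $n$ is replaced by the effective rank. Thus $\kopt$ has order $\sqrt n$ for bounded nondegenerate spectra, stays bounded in the presence of a market mode, and takes every intermediate exponent for power-law spectra.

Several ingredients come from earlier work. Lemma~\ref{lem:KR} is a formula of Kac--Rice type \cite{AW}. Breiding, Kozhasov and Lerario \cite{BKL} related the volume of the set of symmetric matrices with a repeated eigenvalue to the second moment of a characteristic polynomial, and $g_s$ is a weighted Wishart analogue of that volume. Kozhasov \cite{Koz} proved that the smooth part of this set is a minimal submanifold. The monotonicity formula for minimal submanifolds suggested Theorem~\ref{thm:mono}, although our proof is a direct integration by parts in the tradition of Stein and Haff \cite{Haff}. Our lower bounds use the classical Bayes rule for Haar-distributed population eigenvectors, recently studied in \cite{XBWY}.

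Section~\ref{sec:def} contains the definitions. Section~\ref{sec:main} derives the error, its dependence on the train size, and the optimal split.

\section{Definitions}\label{sec:def}

\subsection{Multivariate Distributions}

Throughout, $n\ge2$ and $\Sigma$ is a deterministic positive definite $n\times n$ matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ and inverse $K$. The observations $x_1,x_2,\dots$ are i.i.d.\ $\mathcal N(0,\Sigma)$. The matrix $S_s=\sum_{j\le s}x_jx_j^\top$ has the Wishart law $\cW_n(s,\Sigma)$, which is singular if $s<n$. We use the norm $\|M\|^2=\Tr(M^\top M)$. Dividing our errors by $n$ gives those of \cite{LBP}.

\begin{definition}
Let $\mu_1=\Tr\Sigma$ and $\mu_2=\Tr\Sigma^2$. The \emph{effective rank} and the \emph{dispersion} of $\Sigma$ are
\[
r=\frac{\mu_1^2}{\mu_2}\in(1,n],\qquad
\rho_s=\sum_{a,b=1}^n\frac{\sigma_a\sigma_b}{\mu_1^2}\left(\frac{\sigma_a-\sigma_b}{\sigma_a+\sigma_b+\mu_1/s}\right)^2\in[0,1).
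\]
\end{definition}

The dispersion is nondecreasing in $s$ and vanishes only for multiples of the identity.

For a subspace $\Pi$, write $M_\Pi$ for the compression of a matrix $M$ to $\Pi$. Let $C_\Pi=(K_{\Pi^\perp})^{-1}$ be the Schur complement of $\Sigma_\Pi$ in $\Sigma$, so that $\det\Sigma=\det\Sigma_\Pi\det C_\Pi$. We write $C_u$ when $\Pi$ is spanned by a unit vector $u$. Empty determinants equal one.

Let $(l_i,u_i)$ be the eigenpairs of $S_s$. The positive eigenvalues are almost surely simple. If $S_s$ has a kernel, we choose a uniformly random orthonormal basis of it. The next lemma gives the distribution of one eigenpair, and also holds in dimension one.

\begin{lemma}\label{lem:KR}
Let $s\ge1$ and let $W_i$ be the restriction of $S_s$ to $u_i^\perp$. For $f\ge0$ measurable and even in $u$,
\[
\E\sum_{l_i>0}f(l_i,u_i,W_i)=\int_0^\infty\!\!\int_{\mathbb S^{n-1}}w_s^\Sigma(l,u)\,\E\big[f(l,u,W)\,|\det(W-l)|\big]\,du\,dl ,
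\]
where $W\sim\cW_{n-1}(s-1,C_u)$, $du$ is the surface measure, and
\[
w_s^\Sigma(l,u)=\frac{l^{(s-n-1)/2}\,(u^\top\Sigma u)^{-(s-1)/2}\exp(-l\,u^\top Ku/2)}{2^{s/2+1}\,\Gamma(s/2)\,(2\pi)^{(n-1)/2}\,(\det\Sigma)^{1/2}} .
\]
\end{lemma}

\begin{proof}
Write the data matrix as $X=zuv^\top+X'$, with $z>0$, $u\in\mathbb S^{n-1}$, $v\in\mathbb S^{s-1}$, $X'v=0$ and $X'^\top u=0$. Almost every $X$ has two such representations for each positive eigenvalue $l=z^2$. In bases adapted to $u$ and $v$, the blocks of $dX$ are $dz$, $z\,du-X'dv$, $z\,dv-X'^\top du$ and $dX'$. The Jacobian is therefore $z^{s-n}|\det(W-l)|$, where $W=X'X'^\top$ acts on $u^\perp$. Since $\Tr(X^\top KX)=l\,u^\top Ku+\Tr(C_u^{-1}W)$ and $\det\Sigma=u^\top\Sigma u\,\det C_u$, the density of $X$ equals
\[
(2\pi)^{-(n+s-1)/2}(\det\Sigma)^{-1/2}(u^\top\Sigma u)^{-(s-1)/2}\exp(-l\,u^\top Ku/2)
\]
times the density of $s-1$ independent $\mathcal N(0,C_u)$ columns at $X'$. Integrate over $v$, using $|\mathbb S^{s-1}|=2\pi^{s/2}/\Gamma(s/2)$, substitute $dz=dl/(2\sqrt l)$, and divide by two.
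\end{proof}

\subsection{Covariance matrix estimation}

\subsubsection{Oracle estimator}

\begin{definition}
Put $d_i=u_i^\top\Sigma u_i$. The \emph{oracle estimator} based on $s$ observations is $\Xi^O_s=\sum_id_iu_iu_i^\top$. We set
\[
F_s=\E\sum_id_i^2,\qquad R_s=\E\|\Xi^O_s-\Sigma\|^2=\mu_2-F_s .
\]
\end{definition}

The oracle is the orthogonal projection of $\Sigma$ on the matrices that are diagonal in the basis $(u_i)$. Since $\sum_id_i=\mu_1$, we have $\mu_1^2/n\le F_s\le\mu_2$.

\subsubsection{Holdout estimator}

\begin{definition}
Split $t$ observations into a train set of size $s\ge1$ and a test set of size $m=t-s\ge1$. Let $u_i$ be the eigenvectors of $S_s$ and let $E_{\mathrm{out}}=(S_t-S_s)/m$. The \emph{holdout estimator} \cite{Lam} and its error are
\[
\Xi^H=\sum_i(u_i^\top E_{\mathrm{out}}u_i)\,u_iu_i^\top,\qquad H_t(m)=\E\|\Xi^H-\Sigma\|^2 .
\]
A split is \emph{optimal} if it minimizes $H_t(m)$ over $1\le m\le t-1$. We then write $\kopt=t/m$. The \emph{excess error} of an optimal split is $\delta_t=\min_mH_t(m)-R_t$.
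\end{definition}

Given the train eigenvectors, $u_i^\top E_{\mathrm{out}}u_i$ has the law of $d_i\chi^2_m/m$. This gives the identity of \cite[Proposition 3.1]{LBP}:
\begin{equation}\label{eq:H}
H_t(m)=R_s+\frac{2F_s}{m}=\frac{2\mu_2}m+\Big(1-\frac2m\Big)R_s .
\end{equation}

\section{Exact Estimation Error of the Holdout}\label{sec:main}

\subsection{General case}

The proof of our first result has two steps. We compare the eigenvector distributions for $s$ and $s-2$ observations, which produces the rational term. We then identify the remainder as an integral over double eigenvalues.

\begin{theorem}\label{thm:exact}
For $s\ge3$, define
\begin{equation}\label{eq:g}
g_s=\frac{2}{(s-2)!\,(n-2)!\,\det\Sigma}\;\E\left[(\det\Sigma_\Pi)^{3-s/2}\int_0^\infty l^{s-n-1}\exp\Big(-\frac l2\Tr K_\Pi\Big)\det(W-l)^2\,dl\right],
\end{equation}
where $\Pi$ is a uniformly random plane in $\mathbb R^n$ and, given $\Pi$, $W\sim\cW_{n-2}(s-3,C_\Pi)$. Then
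\begin{equation}\label{eq:R}
R_s\le\frac{(r-1)\mu_2}{s-2}-g_s,\qquad\text{with equality if } s\ge n+1 .
\end{equation}
Consequently, for every $\Sigma$ and every split with $s\ge n+1$,
\begin{equation}\label{eq:main}
H_t(m)=\frac{2\Tr\Sigma^2}{m}+\Big(1-\frac2m\Big)\left(\frac{(\Tr\Sigma)^2-\Tr\Sigma^2}{s-2}-g_s\right).
\end{equation}
\end{theorem}

\begin{proof}
Write $d=u^\top\Sigma u$. Let $W_0\sim\cW_{n-1}(s-3,C_u)$, and let $Y$ have two $\mathcal N(0,C_u)$ columns, independent of each other and of $W_0$. Put
\[
W_2=W_0+YY^\top,\qquad P_j=\det(W_j-l),\qquad G=(W_0-l)^{-1}.
\]
By Lemma~\ref{lem:KR}, $F_s\ge\iint w_s^\Sigma d^2\,\E|P_2|\,du\,dl$, with equality if $s\ge n$. When $P_0\ne0$,
\[
|P_2|=\operatorname{sign}(P_0)P_2+2|P_2|\,\mathbf 1\{P_0P_2<0\}.
\]
Let $I_1$ and $I_2$ be the contributions of these two terms to the integral. Both converge absolutely.

\emph{Step 1: the rational term.} We have $P_2=P_0\det Z$, where $Z$ is the $2\times2$ matrix $I+Y^\top GY$. Wick's formula gives
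\[
\E_Y\det Z=1+2e_1(C_uG)+2e_2(C_uG),
\]
where $e_j$ is the sum of the principal minors of order $j$. Moreover,
\[
w_s^\Sigma=\frac{l}{(s-2)\,d}\,w_{s-2}^\Sigma .
\]
We can thus apply Lemma~\ref{lem:KR} in reverse, with $s-2$ observations. Let $l_i$ now be the eigenvalues of $S_{s-2}$, and let $\Delta_J$ be the principal minors of $\Sigma$ in its eigenbasis. The principal minor of $C_{u_i}$ indexed by $J$ is $\Delta_{J\cup\{i\}}/\Delta_i$. Hence
\[
(s-2)I_1=\E\sum_{l_i>0}l_i\Bigg[\Delta_i+2\sum_{j\ne i}\frac{\Delta_{ij}}{l_j-l_i}+2\sum_{\substack{j<k\\ j,k\ne i}}\frac{\Delta_{ijk}}{(l_j-l_i)(l_k-l_i)}\Bigg].
\]
Inside the expectation, the first terms add up to $\Tr(S_{s-2}\Sigma)$. A pair $\{i,j\}$ contributes $-2\Delta_{ij}$, unless both eigenvalues vanish, in which case it contributes $0$. A triple with at most one zero eigenvalue contributes $0$, because the second divided difference of a linear function vanishes. Every other triple contributes a nonnegative amount. Since $2\sum_{i<j}\Delta_{ij}=\mu_1^2-\mu_2$, we get
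\[
I_1\ge\mu_2-\frac{(r-1)\mu_2}{s-2}.
\]
Equality holds if the kernel of $S_{s-2}$ has dimension at most one, that is, if $s\ge n+1$.

\emph{Step 2: the remainder.} It remains to show that $I_2=g_s$. Fix $u$ and set
\[
f_\theta=(\cos\theta,\sin\theta)^\top,\qquad y_\theta=Yf_\theta,\qquad W(\theta)=W_0+y_\theta y_\theta^\top .
\]
Then $\det(W(\theta)-l)=P_0\,f_\theta^\top Zf_\theta$. So $l$ is an eigenvalue of $W(\theta)$ for exactly two $\theta\in[0,\pi)$ if $P_0P_2<0$, and for none if $P_0P_2>0$. For almost every $l$ we have $P_0P_2\ne0$, and such an eigenvalue is then simple.

Let $e$ be its unit eigenvector and $W^e$ the restriction of $W(\theta)$ to $e^\perp$. With $y'_\theta=dy_\theta/d\theta$, the eigenvalue has derivative $2(e\cdot y_\theta)(e\cdot y_\theta')$ in $\theta$. Also $W_2=W(\theta)+y_\theta'y_\theta'^\top$, so that $|P_2|=(e\cdot y_\theta')^2|\det(W^e-l)|$. The ordered eigenvalues of $W(\theta)$ are Lipschitz in $\theta$. The one-dimensional area formula therefore gives, for $h\ge0$,
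\[
2\int_0^\infty h(l)|P_2|\mathbf 1\{P_0P_2<0\}\,dl=\int_0^\pi\sum_{(l,e)}2h(l)\,|e\cdot y_\theta|\,|e\cdot y_\theta'|^3\,|\det(W^e-l)|\,d\theta ,
\]
where the sum runs over the eigenpairs of $W(\theta)$ with $l>0$.

The expectation of the integrand does not depend on $\theta$. The vector $y'_\theta$ is independent of $(W_0,y_\theta)$, and averaging over it replaces $|e\cdot y_\theta'|^3$ by $2\sqrt{2/\pi}\,(e^\top C_ue)^{3/2}$. Given $W(\theta)\sim\cW_{n-1}(s-2,C_u)$, the variable $|e\cdot y_\theta|/\sqrt l$ is the absolute value of one coordinate of a uniform point of $\mathbb S^{s-3}$. Its mean is $\Gamma(\frac{s-2}2)/(\sqrt\pi\,\Gamma(\frac{s-1}2))$.

Now take $h=w_s^\Sigma d^2$ and apply Lemma~\ref{lem:KR} to $W(\theta)$. With $\Pi=\operatorname{span}(u,e)$ and $D=\det\Sigma_\Pi$, we have $e^\top C_ue=D/d$ and $\det C_u=\det\Sigma/d$. Hence
\[
I_2=4\sqrt2\,\frac{\Gamma(\frac{s-2}2)}{\Gamma(\frac{s-1}2)}\iiint w_s^\Sigma(l,u)\,w_{s-2}^{C_u}(l,e)\,d^2\sqrt l\,\Big(\frac Dd\Big)^{3/2}\,\E\det(W-l)^2\,de\,du\,dl,
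\]
with $W\sim\cW_{n-2}(s-3,C_\Pi)$. The powers of $d$ cancel. By the duplication formula $\Gamma(\frac s2)\Gamma(\frac{s-1}2)=2^{2-s}\sqrt\pi\,(s-2)!$, the integrand, prefactor included, equals
\[
\frac{D^{3-s/2}\,l^{s-n-1}\exp(-l\Tr K_\Pi/2)}{(s-2)!\,(2\pi)^{n-1}\det\Sigma}\,\E\det(W-l)^2 .
\]
The orthonormal pairs $(u,e)$ have total measure $2(2\pi)^{n-1}/(n-2)!$. Thus $I_2=g_s$, which proves \eqref{eq:R}. Equation \eqref{eq:main} follows from \eqref{eq:H}.
\end{proof}

For example, $n=2$ gives
\[
R_s=\frac{2\det\Sigma}{s-2}\Bigg[1-\bigg(\frac{2\sqrt{\det\Sigma}}{\Tr\Sigma}\bigg)^{s-2}\Bigg].
\]
For $n=3$ and $\Sigma=I$, direct integration gives $g_s=6/(s-2)$, so that $R_s=0$, as it must be.

\subsection{Separated eigenvalues case}

If the population eigenvalues are well separated, \eqref{eq:main} is a rational function up to an exponentially small term.

\begin{proposition}\label{prop:sep}
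There are absolute constants $c,c'>0$ with the following property. If $0<\gamma<1$, $\sigma_{a+1}\le(1-\gamma)\sigma_a$ for all $a$, and $s\ge c'n/\gamma^2$, then $g_s\le c'\mu_2\exp(-c\gamma^2s)$.
\end{proposition}

\begin{proof}
Keep the notation of the previous proof and let $\tau=\Tr(Y^\top W_2^{-1}Y)$. The row space of the Gaussian matrix defining $W_2$ is uniform and independent of $W_2$. So $\tau$ is independent of $W_2$, and it is a sum of two $\mathrm{Beta}(\frac{n-1}2,\frac{s-n}2)$ variables. We have $(1-\tau)W_2\preceq W_0\preceq W_2$. Hence $P_0P_2<0$ forces $W_2$ to have an eigenvalue $\lambda$ with $(1-\tau)\lambda\le l\le\lambda$. Since $g_s=I_2$ and $\sum_id_i^2\le\mu_2$, Lemma~\ref{lem:KR} gives
\[
g_s\le2\mu_2\Big[\mathbb P(\tau\ge\gamma/2)+\mathbb P\big(l_{a+1}>(1-\gamma/2)l_a\text{ for some }a\big)\Big],
\]
where $l_1>\dots>l_n$ are the eigenvalues of $S_s$. Chi-square tail bounds control the first probability. The second event is impossible when $(1-\gamma/4)s\Sigma\preceq S_s\preceq(1+\gamma/4)s\Sigma$. For $s\ge c'n/\gamma^2$, this holds with probability at least $1-2\exp(-c\gamma^2s)$ \cite[Theorem 4.6.1]{Ver}.
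\end{proof}

\subsection{Dependence on the train size}

To locate the optimal split we need to know how much one observation can improve the oracle. The next result bounds this gain by the increment of the rational term, for every spectrum.

\begin{theorem}\label{thm:mono}
If $s\ge n+8$, then $g_{s+1}\le g_s$. Hence, for $n+8\le s\le t$,
\begin{equation}\label{eq:incr}
R_s-R_t\le(r-1)\mu_2\Big(\frac1{s-2}-\frac1{t-2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Represent $\Pi$ by the first two columns $U$ of a Haar orthogonal matrix $O=(U,U_\perp)$. Set
\[
A=U^\top\Sigma U,\quad D=\det A,\quad \beta=U_\perp^\top\Sigma UA^{-1},\quad C=(U_\perp^\top KU_\perp)^{-1},\quad G=(W-l)^{-1},\quad P=\det(W-l).
\]
We shall use the scalars
\begin{gather*}
\phi=\Tr(CG),\qquad \chi=\Tr(CGCG),\qquad \psi=\Tr(CG^2),\qquad \alpha=\Tr A^{-1},\\
\kappa=\Tr(\beta^\top C^{-1}\beta),\qquad \eta_1=\Tr(\beta^\top G\beta),\qquad \eta_2=\Tr(\beta^\top GCG\beta).
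\end{gather*}
Block inversion gives $\Tr K_\Pi=\alpha+\kappa$ and $U_\perp^\top KU=-C^{-1}\beta$.

Let $\langle f\rangle$ denote the integral \eqref{eq:g} with an additional factor $f$, so that $g_s=\langle1\rangle$. Insert the Wishart density and use $\det C=\det\Sigma/D$. The underlying measure then has density proportional to
\[
\varrho=D^{3/2}\,l^{s-n-1}(\det W)^{(s-n-2)/2}\exp\Big(-\frac l2\Tr K_\Pi-\frac12\Tr(C^{-1}W)\Big)P^2
\]
with respect to $dO\,dl\,dW$.

Passing from $s$ to $s+1$ replaces $W$ by $W+yy^\top$ with $y\sim\mathcal N(0,C)$. Put $Q=\E_y(1+y^\top Gy)^2=(1+\phi)^2+2\chi$. Since $Q\ge0$ and $\alpha\ge2D^{-1/2}$,
\begin{equation}\label{eq:shift}
g_{s+1}=\frac{\langle lD^{-1/2}Q\rangle}{s-1}\le\frac{\langle l\alpha Q\rangle}{2(s-1)} .
\end{equation}
We will prove that
\begin{equation}\label{eq:two}
\langle l\alpha Q\rangle=\langle2(s-2)-4\phi\rangle\qquad\text{and}\qquad\langle1+2\phi\rangle\ge0 .
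\end{equation}
With \eqref{eq:shift}, these give $g_{s+1}\le\langle s-1-(1+2\phi)\rangle/(s-1)\le g_s$. Then \eqref{eq:incr} follows from Theorem~\ref{thm:exact}.

\emph{Step 1: four divergences.} For a vector field $\cX$ in the variables $(O,l,W)$, write $\Div\cX=\varrho^{-1}\operatorname{div}(\varrho\cX)$. If $P^2\cX$ is a polynomial in $(l,W)$ with coefficients smooth in $O$, then $\langle\Div\cX\rangle=0$. Indeed, $\varrho\cX$ is then smooth, decays exponentially, and vanishes at $l=0$ and at $\det W=0$.

An $(n-2)\times2$ matrix $\omega$ defines the infinitesimal rotation $\dot U=U_\perp\omega$, $\dot U_\perp=-U\omega^\top$. For constant $\omega$ it preserves the Haar measure. Differentiation gives
\begin{gather*}
\dot A=A\beta^\top\omega+\omega^\top\beta A,\qquad \dot C=-C\omega\beta^\top-\beta\omega^\top C,\qquad \dot\beta=C\omega A^{-1}-\omega-\beta\omega^\top\beta,\\
\dot\varrho/\varrho=3\Tr(\beta^\top\omega)-\Tr\big(\beta^\top C^{-1}(W-l)\omega\big).
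\end{gather*}
For a variable rotation $\Omega(O,l,W)$, the Haar divergence is the trace of the linear map $\omega\mapsto\dot\Omega$. The maps $\omega\mapsto M\omega M'$ and $\omega\mapsto M\omega^\top M'$ have traces $\Tr M\Tr M'$ and $\Tr(M^\top M')$ respectively. On symmetric matrices, $E\mapsto MEM'+M'^\top EM^\top$ has trace $\Tr M\Tr M'+\Tr(MM'^\top)$.

Let $\cX_0=\partial_l$. Let $\cX_1$ and $\cX_2$ be the rotations $\Omega=G\beta$ and $\Omega=GCG\beta$. Let $\cX_3$ be the field $\dot W=CGW+WGC=2C+l(CG+GC)$. The rules above give the following values.
\[
\begin{array}{c|c|c}
 &\operatorname{div}\cX&\cX\log\varrho\\ \hline
\cX_0&0&(s-n-1)/l-(\alpha+\kappa)/2-2\Tr G\\
\cX_1&\alpha\phi-2\Tr G-\eta_1&3\eta_1-\kappa\\
\cX_2&\alpha\chi-2\psi-2\eta_2-\phi\eta_1&3\eta_2-\eta_1\\
\cX_3&-l(\phi\Tr G+\psi)&(s-n+2)\phi-(n-2)-l\Tr G+4l\psi
\end{array}
\]
In each row, $\Div\cX$ is the sum of the two entries. We also have
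\[
\cX_0\phi=\psi,\qquad \cX_1\phi=-2\eta_2,\qquad \cX_1\alpha=-2\Tr(A^{-1}\beta^\top G\beta).
\]

\emph{Step 2: the identity.} By the product rule,
\[
\Div\big[l(1+\phi)(2\cX_0-\cX_1)\big]=2(s-n)(1+\phi)-l\alpha(1+\phi)^2-2l(1+\phi)(\Tr G+\eta_1)+2l(\psi+\eta_2).
\]
Subtract $2l\Div\cX_2+2\Div\cX_3$. The terms in $\Tr G$, $\psi$, $\eta_1$ and $\eta_2$ cancel, leaving
\[
\Div\big[l(1+\phi)(2\cX_0-\cX_1)-2l\cX_2-2\cX_3\big]=2(s-2)-4\phi-l\alpha Q .
\]
This field is at most quadratic in $G$, so its product with $P^2$ is a polynomial. The first part of \eqref{eq:two} follows.

\emph{Step 3: the inequality.} The field $2\alpha^{-1}(\cX_0-\cX_1)$ gives in the same way
\begin{equation}\label{eq:pos}
\langle1+2\phi\rangle=\Big\langle\frac1\alpha\Big[\frac{2(s-n-1)}l+\kappa-4\Tr\big((I+A^{-1}/\alpha)\,\beta^\top G\beta\big)\Big]\Big\rangle .
\end{equation}
Fix $O$, $l$ and a vector $\xi\ne0$. The Schur complement of a Wishart matrix is independent of the other blocks \cite[Theorem 3.2.10]{Muir}. In a basis starting with $\xi$, this shows that
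\[
W=W'+\frac{T\,\xi\xi^\top}{\xi^\top C^{-1}\xi},\qquad T\sim\chi^2_{s-n}\text{ independent of }W' .
\]
Therefore $P=a+b(T-\E T)$ and $P\,\xi^\top G\xi=b\,\xi^\top C^{-1}\xi$, where $a$ and $b$ depend only on $W'$. Given $W'$, we have $\E[bP]=ab$ and $\E P^2=a^2+2(s-n)b^2\ge\sqrt{8(s-n)}\,|ab|$. Hence
\[
\big|\E_W[P^2\,\xi^\top G\xi]\big|\le\frac{\xi^\top C^{-1}\xi}{\sqrt{8(s-n)}}\;\E_WP^2 .
\]
Apply this with $\xi=\beta f$, where $f$ runs over an orthonormal eigenbasis of $A$. The eigenvalues of $I+A^{-1}/\alpha$ lie in $[1,2]$. The last term of \eqref{eq:pos} thus contributes at most $8\langle\kappa/\alpha\rangle/\sqrt{8(s-n)}$ in absolute value. For $s-n\ge8$ this is at most $\langle\kappa/\alpha\rangle$, which proves the second part of \eqref{eq:two}.
\end{proof}

\subsection{Optimal split}

We begin with explicit upper bounds that hold for every population.

\begin{corollary}\label{cor:upper}
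\textup{(i)} Every split with $s\ge n+8$ satisfies
\[
H_t(m)-R_t\le\mu_2\Big(\frac2m+\frac{(r-1)\,m}{(s-2)(t-2)}\Big).
\]
\textup{(ii)} Every optimal split with $s\ge n+9$ satisfies
\[
\Big(\frac{s-3}m\Big)^2\le\frac{(r-1)\mu_2}{2F_s}\le\min\Big\{\frac{n-1}2,\ \frac{r-1}2\cdot\frac{s-2}{s-1-r},\ r-1\Big\}.
\]
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:H}, \eqref{eq:incr} and $F_s\le\mu_2$. For (ii), optimality and \eqref{eq:H} give
\[
0\le H_t(m+1)-H_t(m)=\frac{m-1}{m+1}(R_{s-1}-R_s)-\frac{2F_s}{m(m+1)} .
\]
By \eqref{eq:incr}, $m(m-1)(r-1)\mu_2\ge2F_s(s-2)(s-3)$, and the first inequality follows. Next,
\[
(r-1)\mu_2=\mu_1^2-\mu_2\le(1-1/n)\mu_1^2\le(n-1)F_s ,
\]
while \eqref{eq:R} gives $\mu_2\le F_s+(r-1)\mu_2/(s-2)$. These are the first two bounds in the minimum. Together they imply
\begin{equation}\label{eq:F}
F_s\ge\mu_2/2\qquad\text{for all }s\ge n+1,
\end{equation}
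which gives the third.
\end{proof}

For the inverse Wishart population of \cite{LBP}, $F_s/n$ is approximately $1+p^2/(p+q)$. The value \eqref{eq:LBP} is then $p/(p+q)$ times the bound $\sqrt{(r-1)\mu_2/(2F_s)}$.

Matching lower bounds require two lemmas. The first shows that the oracle error is not small when the spectrum is dispersed.

\begin{lemma}\label{lem:Rlow}
For every $s\ge1$, $R_s\ge\rho_s\mu_1^2/(120\,s)$.
\end{lemma}

\begin{proof}
Work in the eigenbasis of $\Sigma$ and write $S=S_s$. Then $S_{ab}=\sqrt{\sigma_a\sigma_b}\,z_a\cdot z_b$, with independent $z_a\sim\mathcal N(0,I_s)$. Put
\[
h_{ab}=\sigma_a+\sigma_b+\mu_1/s,\qquad c_{ab}=(\sigma_b-\sigma_a)/h_{ab}^2,\qquad J_{ab}=c_{ab}S_{ab}.
\]
The matrix $J$ is antisymmetric and $S$ commutes with $\Xi_s^O$. Therefore
\begin{equation}\label{eq:comm}
s\mu_1^2\rho_s=\E\Tr\big([S,\Sigma]^\top J\big)=\E\Tr\big((\Sigma-\Xi_s^O)[S,J]\big)\le2\sqrt{R_s\,\E\|SJ\|^2}.
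\end{equation}
We have $(SJ)_{jb}=\sqrt{\sigma_j\sigma_b}\,z_j^\top M_bz_b$, where $M_b=\sum_ac_{ab}\sigma_az_az_a^\top$ is independent of $z_b$. Let $\theta_b=\sum_ac_{ab}^2\sigma_a$ and $\theta'_b=\sum_ac_{ab}^2\sigma_a^2\le\mu_1\theta_b$. Wick's formula and Cauchy--Schwarz give
\[
\E\Tr M_b^2\le s\mu_1\theta_b+2s^2\theta_b',\qquad \E(\Tr M_b)^2\le s^2\mu_1\theta_b+2s\theta'_b ,
\]
and these bounds remain true if a term is removed from $M_b$. In particular, $\E(z_b^\top M_bz_b)^2\le9s^2\mu_1\theta_b$. For $j\ne b$, separate the term $a=j$ and use $\E|z_j|^6\le15s^3$ to get
\[
\E(z_j^\top M_bz_b)^2=\E|M_bz_j|^2\le30s^3c_{jb}^2\sigma_j^2+2s\mu_1\theta_b+4s^2\theta_b' .
\]
Summing over $j$ and $b$,
\[
\E\|SJ\|^2\le\sum_{a,b}c_{ab}^2\sigma_a\sigma_b\big(9s^2\mu_1\sigma_b+30s^3\sigma_a^2+2s\mu_1^2+4s^2\mu_1\sigma_a\big)\le30s^3\sum_{a,b}c_{ab}^2\sigma_a\sigma_bh_{ab}^2 .
\]
The right side equals $30s^3\mu_1^2\rho_s$. Insert this in \eqref{eq:comm}.
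\end{proof}

The second lemma shows that both very large and very small test sets are costly.

\begin{lemma}\label{lem:bayes}
Let $\zeta=R_t^2/(\mu_1^2+\mu_2)$. Every split satisfies $H_t(m)\ge R_t$ and
\begin{equation}\label{eq:large}
H_t(m)-R_t\ge(m-1)\zeta-2\sqrt{2\mu_2\zeta}.
\end{equation}
If $s\ge2$ and $\epsilon=2F_s/m$, then also
\begin{equation}\label{eq:small}
H_t(m)-R_t\ge\frac{\epsilon^2}{\delta_s+\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
Replace $\Sigma$ by $O\Sigma O^\top$ with $O$ Haar distributed. By equivariance, this changes none of $R_s$, $F_s$ and $H_t(m)$. Let $\Xi^B_s$ be the posterior mean given $s$ observations, and let $b_s$ be its expected error. No estimator based on these observations has a smaller expected error. The matrix $\Xi^B_s$ is an equivariant function of $S_s$. It therefore commutes with the reflections along the $u_i$, and so it is diagonal in this basis. Hence
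\begin{equation}\label{eq:sand}
R_t\le b_t\le H_t(m)\qquad\text{for all }1\le m<t .
\end{equation}

The estimator $\theta E_{\mathrm{out}}+(1-\theta)\Xi_s^B$ has error $\theta^2(\mu_1^2+\mu_2)/m+(1-\theta)^2b_s$, and this is at least $b_t$. Optimizing over $\theta$ gives, for all $s<t$,
\[
b_s-b_t\ge\frac{(t-s)\,b_sb_t}{\mu_1^2+\mu_2}\ge(t-s)\zeta .
\]
For $1\le j\le m$, this inequality, \eqref{eq:H} and \eqref{eq:sand} yield
\[
H_t(m)\ge R_s=H_{s+j}(j)-\frac{2F_s}j\ge b_{s+j}-\frac{2\mu_2}j\ge R_t+(m-j)\zeta-\frac{2\mu_2}j .
\]
Taking $j=\lceil\sqrt{2\mu_2/\zeta}\,\rceil$ proves \eqref{eq:large}. If $\zeta=0$ or this $j$ exceeds $m$, the right side of \eqref{eq:large} is nonpositive and \eqref{eq:sand} suffices.

Finally, $\theta\Xi^H+(1-\theta)\Xi^B_s$ has error $R_s+\theta^2\epsilon+(1-\theta)^2(b_s-R_s)$. By \eqref{eq:sand} at sample size $s$, we have $b_s-R_s\le\delta_s$. Optimizing over $\theta$ gives $R_t\le b_t\le R_s+\epsilon\delta_s/(\epsilon+\delta_s)$. Since $H_t(m)=R_s+\epsilon$, this is \eqref{eq:small}.
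\end{proof}

We can now state the general square-root law.

\begin{theorem}\label{thm:law}
Fix $0<q_0<1$. There are constants $c_1,c_2>0$, depending only on $q_0$, such that for $n+8\le q_0t$, every $\Sigma$ and every optimal split,
\[
c_1\,\rho_t^2\,\sqrt r\;\le\;\kopt\;\le\;c_2\sqrt r\qquad\text{and}\qquad\delta_t\le c_2\,\frac{\sqrt r\,\Tr\Sigma^2}{t}.
\]
If moreover $\rho_t^2\sqrt r\ge c_2$, then $\delta_t\ge c_1\,\rho_t^4\,\sqrt r\,\Tr\Sigma^2/t$.
\end{theorem}

\begin{proof}
Implicit constants depend only on $q_0$. Take $m=\lceil(1-q_0)t/(2\sqrt r)\rceil$. Then $m\asymp t/\sqrt r$, $s\ge n+8$ and $s-2\gtrsim t$. Corollary~\ref{cor:upper}(i) gives $\delta_t\lesssim\sqrt r\,\mu_2/t$.

Now let $m$ be optimal. If $s\le n+8$, then $\kopt\le1/(1-q_0)$. Otherwise Corollary~\ref{cor:upper}(ii) gives $\kopt=1+s/m\le4+\sqrt{r-1}$. This proves the upper bounds.

For the lower bounds we may assume $\rho_t>0$. Lemma~\ref{lem:Rlow} and $\mu_1^2+\mu_2\le2r\mu_2$ give $\zeta\gtrsim\rho_t^2\,r\mu_2/t^2$. By \eqref{eq:large},
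\[
m\le1+2\sqrt{\frac{2\mu_2}\zeta}+\frac{\delta_t}\zeta\lesssim\frac t{\rho_t^2\sqrt r},
\]
which is the lower bound on $\kopt$. If $\rho_t^2\sqrt r$ is large enough, it follows that $s\ge(1+q_0)t/2$. The upper bound on the excess error then applies at sample size $s$, with $2q_0/(1+q_0)$ in place of $q_0$. It gives $\delta_s\lesssim\sqrt r\,\mu_2/t$. By \eqref{eq:F}, $\epsilon\ge\mu_2/m\gtrsim\rho_t^2\sqrt r\,\mu_2/t$. The right side of \eqref{eq:small} increases with $\epsilon$, so $\delta_t\gtrsim\rho_t^4\sqrt r\,\mu_2/t$.
\end{proof}

Some dispersion is needed for the lower bound on $\kopt$. For $\Sigma=I$ we have $H_t(m)=2n/m$, and the best train set is a single observation. Here are three consequences of the theorem, all for $n\to\infty$ with $\limsup n/t<1$.

\begin{enumerate}
\item \emph{Bounded spectra.} Suppose that the eigenvalues lie in a fixed compact subset of $(0,\infty)$ and that their empirical variance stays away from zero. Then $r\asymp n$ and $\rho_t\asymp1$. Hence $\kopt\asymp\sqrt n$, and the normalized excess error $\delta_t/n$ has order $\sqrt n/t$. The spectral distribution need not converge, and no regularity of its edges or gaps is required.

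\item \emph{A market mode.} If $\sigma_1$ is at least a fixed fraction of $\Tr\Sigma$, then $r$ is bounded, and so is $\kopt$. The optimal test set contains a positive fraction of the data.

\item \emph{Power laws.} Let $\sigma_a=a^{-\nu}$ with $\nu>0$. For $\nu<1$, the indices $a\in[n/8,n/4]$ and $b\ge n/2$ show that $\rho_t\asymp1$. For $\nu=1$, the indices $a\le n^{1/3}$ and $b\ge n^{2/3}$ do the same. For $\nu>1$, $r$ is bounded. Computing $r$ gives the following orders.
\[
\begin{array}{c|ccccc}
\nu&(0,\tfrac12)&\tfrac12&(\tfrac12,1)&1&(1,\infty)\\ \hline
\kopt&\sqrt n&\sqrt{n/\log n}&n^{1-\nu}&\log n&1
\end{array}
\]
\end{enumerate}

Our last result shows that the constants in Corollary~\ref{cor:upper} are best possible.

\begin{corollary}\label{cor:sharp}
Fix $\Sigma$ with distinct eigenvalues. As $t\to\infty$,
\[
\kopt\to1+\sqrt{\frac{r-1}2},\qquad t\,\delta_t\to\Big(2+2\sqrt{2(r-1)}\Big)\Tr\Sigma^2 .
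\]
\end{corollary}

\begin{proof}
By \eqref{eq:H} and Lemma~\ref{lem:Rlow}, $H_t(m)\ge\rho_1\mu_1^2/(120s)+2\mu_1^2/(nm)$. By \eqref{eq:main}, $\min_mH_t(m)=O(1/t)$. So $x=m/t$ stays in a compact subset of $(0,1)$ along optimal splits. Uniformly on such sets, Theorem~\ref{thm:exact} and Proposition~\ref{prop:sep} give
\[
\frac{t\,(H_t(m)-R_t)}{\mu_2}=\frac2x+\frac{(r-1)x}{1-x}+o(1).
\]
The limit function has its unique minimum at $1/x=1+\sqrt{(r-1)/2}$, where it equals $2+2\sqrt{2(r-1)}$.
\end{proof}

Thus part (i) of Corollary~\ref{cor:upper} and the second bound in the minimum of part (ii) are asymptotically equalities. A matrix with distinct eigenvalues can have $r$ arbitrarily close to $n$, so $(n-1)/2$ cannot be lowered either.

\section{Conclusion}

For Gaussian data, the holdout error has an exact expression for every population covariance, as soon as the train set is larger than the dimension. Its only non-rational part is an integral over double eigenvalues. The monotonicity of this integral gives sharp universal bounds on the optimal split. The square-root law of \cite{LBP} therefore does not depend on the inverse Wishart prior, but it is governed by the effective rank rather than by the dimension. This distinction matters for data with dominant factors, where a fixed train-test ratio has the optimal order.

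Some questions remain open. For $3\le s\le n$ we prove only the inequality in \eqref{eq:R}, and Theorem~\ref{thm:law} does not cover $n\ge t$. We have not tried to optimize the threshold $n+8$ or the powers of $\rho_t$. The proofs of Theorems~\ref{thm:exact} and~\ref{thm:mono} rely on the Gaussian density, and it would be interesting to know whether \eqref{eq:incr} has a counterpart for other noise distributions.

\end{document}
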